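# Capacitated k-center problems with center weights and minimum coverage: constant factors with (1+ε)k centers

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study k-center and k-supplier problems in which every center has its own weight and its own hard capacity, and must cover a minimum number of clients. For every fixed $\varepsilon>0$, we give a polynomial time algorithm for arbitrary metrics which opens at most $(1+\varepsilon)k$ centers, respects all capacities, and is within a factor $O(\varepsilon^{-6})$ of the best solution with $k$ centers. Earlier constant factors needed a large constant times $k$ centers, and capacities that are monotone in the weights. For the supplier problem, we show that the factor must be $\Omega(1/(\varepsilon\log(1/\varepsilon)))$ unless $\mathcal P=\mathcal{NP}$. The algorithm extends to opening costs, with an additive error, and to minimum loads, which are met approximately at all but $\varepsilon k$ centers.

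*Keywords:* Approximation algorithm; k-center problem; Hard capacities; Minimum coverage; Metric capacitated covering

## 1. Introduction

The weighted k-center problem with minimum coverage was introduced by Lim, Rodrigues, Wang and Xu [17]. With capacities added, it reads as follows. We are given sites $F$ and clients $C$ in a metric $d$, and integers $k$ and $q$. Each site $i$ has a weight $w_i>0$ and an integer capacity $U_i\ge1$. A *solution* is a set $S\subseteq F$ of centers and an assignment $\sigma:C\to S$ in which every *load* $\ell_i=|\sigma^{-1}(i)|$ is at most $U_i$. Subject to $|S|\le k$, we minimize the *value*

$$\max\Big(\max_{j\in C} w_{\sigma(j)}\,d(\sigma(j),j),\ \max_{i\in S} w_i\,d_q(C,i)\Big),$$

where $d_q(C,i)$ is the distance from $i$ to its $q$th nearest client. If $1/w_i$ is the speed of the vehicles at station $i$, for instance, then the value bounds the response time. When sites and clients occupy the same points, this extends the $q$-all-coverage $k$-center problem of [17]. In general it extends their $q$-coverage $k$-supplier problem. We do not treat their third variant, in which centers are excluded from the coverage.

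Without capacities, Lim et al. obtained a factor of 3 by the threshold method [13], and they left capacities for future work. Without weights, constant factors are known for uniform capacities [5,14], for arbitrary capacities [7,2], and for capacities together with a uniform minimum load [10]. For weights on clients rather than centers, Kumar showed that capacities rule out any constant factor [15].

Once a value $R$ is fixed, site $i$ becomes a ball of radius $R/w_i$. The problem then becomes the *metric capacitated covering* problem of Bandyapadhyay, Bhowmick, Inamdar and Varadarajan [4], which is the closest earlier work. Wolsey's greedy algorithm [20] uses $O(k\log |C|)$ balls. In [4], $O(k)$ balls are used after expansion by 6.47 when capacities are uniform, and by 9 when they are *monotone*, that is, when a larger ball never has a smaller capacity. Bandyapadhyay reduced these expansions to 4.24 and 5 [3]. It is also proved in [4] that no constant expansion suffices with exactly $k$ balls, unless $\mathcal P=\mathcal{NP}$.

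These results leave open how many additional centers a constant factor requires. All the algorithms of [3,4] round the natural linear program, which cannot give a multiplier below 2. Indeed, $U+1$ isolated clients with two sites of capacity $U$ need two centers, but only $1+1/U$ fractional ones. We show that an arbitrarily small fraction of additional centers is enough, with no assumption on the capacities.

The motivation in [17] was to balance workloads, and costs were considered there as well. We therefore also give each site a cost $c_i\in[0,1]$ and an integer minimum load $L_i$, where $1\le L_i\le U_i$. The *shortfall* of a center is $\max(0,1-\ell_i/L_i)$. A solution is *balanced* if no center has a positive shortfall. Taking $L_i=1$ imposes nothing, since idle centers can be closed.

Our method borrows several ideas. Rounding a point or else cutting it off is due to Carr et al. [6]. Distributions over small local solutions were used for capacitated k-median by Li [16] and by Demirci and Li [9]; see also Dai and Li [8]. Section 5.4 uses a form of pipage rounding [1]. The main new step is a rounding procedure which loses only a constant number of centers for each linear constraint linking the local solutions, however many different radii occur.

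Throughout, $n=|F|+|C|$, and $y(A)$ denotes $\sum_{i\in A}y_i$. Running times omit factors polynomial in the input length. Section 2 states the results. Section 3 gives the hardness bound and defines a relaxed solution called a lottery. Section 4 rounds lotteries, Section 5 constructs them, and Section 6 concludes.

## 2. Main results

Table 1 compares our results with the earlier ones.

**Table 1.** Capacitated problems with center weights in general metrics

| Capacities | Centers | Factor on the value | Source |
|---|---|---|---|
| Arbitrary | $O(k\log n)$ | 1 | [20] |
| Uniform | $O(k)$ | 4.24 | [3] |
| Monotone | $O(k)$ | 5 | [3] |
| Arbitrary | $(1+\varepsilon)k$ | $O(\varepsilon^{-6})$ | Corollary 2 |
| Uniform (hardness) | $(1+\varepsilon)k$ | $\Omega(1/(\varepsilon\log(1/\varepsilon)))$ | Theorem 3 |

**Theorem 1.** *Given $0<\varepsilon\le1$, $k$, $b$ and $R$, a deterministic algorithm running in time $n^{O(1/\varepsilon^2)}$ does one of the following.*

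1. *It correctly reports that no balanced solution has at most $k$ centers, cost at most $b$ and value at most $R$.*
2. *It returns a solution of value $O(\varepsilon^{-6})R$ whose cost plus total shortfall is at most $b+\varepsilon k$.*

**Corollary 2.** *For fixed $0<\varepsilon\le1$ and $\kappa\ge1$, each of the following can be found in polynomial time.*

(a) *A solution with at most $(1+\varepsilon)k$ centers, whose value is $O(\varepsilon^{-6})$ times the best value with $k$ centers.*

(b) *A solution with at most $(1+\varepsilon)k$ centers, all but $\varepsilon k$ of which have load at least $(1-\varepsilon)L_i$, whose value is $O(\varepsilon^{-18})$ times the best value of a balanced solution with $k$ centers.*

(c) *If all costs lie in $[1/\kappa,1]$, a solution of cost at most $(1+\varepsilon)b$, whose value is $O((\kappa/\varepsilon)^6)$ times the best value within budget $b$.*

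**Proof.** Try the weighted distances as $R$ in increasing order. For (a), take $L_i=c_i=1$ and $b=k$. For (b), take $c_i=\varepsilon^2/2$, $b=\varepsilon^2k/2$ and accuracy $\varepsilon^3/2$. Then $|S|\le(1+\varepsilon)k$ and the total shortfall is at most $\varepsilon^2k$. For (c), take $L_i=1$, $k=\lfloor\kappa b\rfloor$ and accuracy $\varepsilon/\kappa$. □

In the terms of [4], we obtain a $(1+\varepsilon,O(\varepsilon^{-6}))$-approximation for metric capacitated covering with arbitrary capacities. Some relaxation of the minimum loads in (b) is necessary, by Theorem 3. Some restriction on the costs in (c) is also necessary, since general costs are hard to approximate within $\Omega(\log n)$ at any constant expansion [4].

## 3. Hardness, thresholds and lotteries

Part (a) of the following theorem is a quantitative form of the hardness result in [4].

**Theorem 3.** *There is a constant $a>0$ such that, for every integer $\alpha\ge2$, the following pairs of cases are $\mathcal{NP}$-hard to distinguish in the supplier problem, even when all $U_i=3$ and $q\le3$.*

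(a) *Some solution of value at most 1 has $k$ centers; or every solution of value at most $\alpha$ has more than $(1+a/(\alpha\log\alpha))k$ centers.*

(b) *With all $L_i=3$ and no bound on the number of centers: some balanced solution has value at most 1; or none has value at most $\alpha$.*

**Proof.** See Appendix A. □

For the algorithm, fix $R$. If $R=0$, replace it by a positive number so small that the guaranteed value is below every positive weighted distance. Delete each site with fewer than $q$ clients within weighted distance $R$. This takes care of the coverage requirement.

Let $r_i=2^{s(i)}$ be the least power of two that is at least $R/w_i$, and call $s(i)$ the *scale* of $i$. Let $B_i=\{j\in C:d(i,j)\le r_i\}$, and call $(i,j)$ a *pair* if $j\in B_i$. A solution has *stretch* $\alpha\ge1$ if $d(\sigma(j),j)\le\alpha r_{\sigma(j)}$ for all $j$. Its value is then at most $2\alpha R$. The *price* of an open site with load $\ell$ is

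$$\varphi_i(\ell)=c_i+\max(0,1-\ell/L_i).$$

This function is convex and takes values in $[0,2]$.

A *port* $\pi=(p,s)$ is a relay with a location $p\in F\cup C$ and an integer *level* $s$. Different ports may have the same location and level. A *plan* consists of a set of open sites and non-negative flows of three kinds:

- *direct* flows $i\to j$ on pairs;
- *exports* $i\to\pi$ from sites to ports;
- *imports* $\pi\to j$ from ports to clients.

Every client receives exactly 1. An open site $i$ sends at most $U_i$, and a closed site sends nothing. The price of a plan is the total price of its open sites, where the load of a site is the flow it sends.

A *lottery of reach $D$* is an explicitly listed probability distribution over plans with two properties.

1. At every port, the expected exports equal the expected imports.
2. An export $i\to(p,s)$ occurs only if $s\le s(i)$ and $d(i,p)\le Dr_i$. An import $(p,s)\to j$ occurs only if $d(p,j)\le D2^s$.

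A set $Z$ of points *anchors* the lottery if every site $i$ that sends direct flow in some plan is within $3r_i$ of $Z$.

## 4. Rounding a lottery

In this section we are given a lottery with $m$ ports, anchored by a set $Z$ of $N$ points. Its reach $D\ge64$ is a power of two.

We maintain a partition of $F\cup C$ into *blocks*, starting from a single block. Each block has its own distribution over plans for its sites and clients. Equal plans are merged, and plans of probability zero are removed. A block is *settled* if it has only one plan. We also maintain fixed flows between ports, called *transfers*, so that expected inflow equals expected outflow at every port.

Let $H$ be the bipartite graph of the pairs that carry direct flow in some input plan. Each block inherits the induced subgraph. A union of components of a block can be split off as a new block by taking marginal distributions.

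Suppose that $Q$ is part of a block, and that no site of $Q$ is adjacent to a client of the block outside $Q$. To *detach $Q$ to a port $\pi$*, we do the following in every plan.

- Each direct flow $i\to j$ with $i\notin Q$ and $j\in Q$ is rerouted as $i\to\pi\to j$.
- Each import $\pi'\to j$ with $j\in Q$ becomes an import $\pi\to j$, and its expectation is added to the transfer $\pi'\to\pi$.

We then split $Q$ off and call $\pi$ its *parent*. Prices and the balance at the ports do not change.

A site with no neighbor in its block is split off at once as a *singleton*. If a singleton is open in all its plans, we replace them by their average. By convexity this does not increase the expected price. Otherwise, a plan that divides its flow among several ports is replaced by plans that send the whole flow to one port each, with the probability divided in proportion. We always keep singletons in this form. Hence

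$$\text{an unsettled singleton that exports to } t \text{ ports has at least } t+1 \text{ plans.}\tag{1}$$

A block containing both a site and a client is called *compound*.

### 4.1. Making components short

We go through the integers $s$ in increasing order, over the range of all scales and levels. Let $H_s$ be the graph induced on the clients and the sites of scale at most $s$ that remain in the initial block. A component of $H_s$ is *wide* if its diameter in the metric $d$ exceeds $D2^s$. It is *ripe* if it is wide or if one of its clients imports from a port of level $s$.

In step $s$, choose a maximal set $P_s$ of vertices of wide components with pairwise distances above $D2^s$. Create a new port of level $s$ at each point of $P_s$ and at the location of each input port of level $s$. Removing the sites of scale $s$ divides each ripe component into pieces. Detach each piece to a new port of level $s$ that is within $2D2^s$ of all its vertices. The removed sites become singletons.

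Such a port exists. A piece is a component of $H_{s-1}$ that was not ripe, so its diameter is at most $D2^{s-1}$. If it comes from a wide component, it has a vertex within $D2^s$ of $P_s$. Otherwise its whole component is within $2D2^s$ of an input port of level $s$.

After the last step, split what remains of the initial block into components. These import nothing and have no parent.

For a site $i$ that is now in a compound block, let $Q(i)$ be its component of $H_{s(i)}$ in step $s(i)$. This component was not ripe, so its diameter is at most $Dr_i$. These sets stay fixed from now on. A component that is not ripe is never divided later in this stage, and blocks only shrink afterwards. Therefore, at any later time,

$$Q(i)\subseteq Q(i')\ \text{ if a path in one block joins } i \text{ to } i' \text{ and all its sites have scale at most } s(i').\tag{2}$$

**Lemma 4.** *This stage creates at most $m+96N(\log_2D)/D$ ports and establishes the following properties.*

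(P1) *A block imports only from its parent. If the parent is $(p,s)$, then the clients of the block are within $4D2^s$ of $p$, and its sites have scale less than $s$.*

(P2) *If $i$ exports to $(p,s)$, then $s\le s(i)$ and $d(i,p)\le4Dr_i$. If moreover $i$ is in a compound block, then $Q(i)$ has a point within $3Dr_i$ of $p$.*

(P3) *A transfer leaving a port of level $s$ has length at most $8D2^s$. It goes either to a lower level, or from an input port to a new port of level $s$.*

**Proof.** Property (P1) holds by construction. An export created in step $s$ comes from a site with $r_i\ge2^s$, and has length at most $r_i+2D2^s\le3Dr_i$. This gives (P2). A client still in the initial block in step $s$ imports only from input ports of levels $s'\ge s$. The resulting transfer has length at most $D2^{s'}+2D2^s$, which gives (P3).

It remains to bound $\sum_s|P_s|$. Let $\nu(\rho)$ be the least number of parts in a partition of $Z$ into sets of diameter at most $\rho$. From each $p\in P_s$, a path of $H_s$ leads to a vertex at distance more than $D2^s/2$. Its edges have length at most $2^s$, and each of its vertices is within $4\cdot2^s$ of $Z$. So for each $t=0,\dots,\lfloor D/48\rfloor$ there is an anchor whose distance from $p$ lies in $[(12t-4)2^s,(12t+5)2^s]$.

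These anchors lie within $(D/4+5)2^s$ of $p$. Over all $t$ and all $p\in P_s$, they are pairwise more than $2^s$ apart. They therefore lie in different parts of a partition attaining $\nu(2^s)$. For each $p$, merge the parts containing its anchors. The union has diameter at most $(D/2+12)2^s\le D2^s$. Hence

$$|P_s|\,\lfloor D/48\rfloor\le\nu(2^s)-\nu(D2^s).$$

Summed over $s$, the right side telescopes to at most $N\log_2D$. □

### 4.2. Moving the ports

A port is *active* if it is the parent of an unsettled block or receives an export from one. We now dissolve the compound blocks without increasing the number of active ports. Let $\Phi$ be the sum, over all blocks, of the number of plans minus one.

Suppose that $i$ lies in a compound block, and that $\pi=(p,s(i))$ is a port such that $Q(i)$ has a point within $3Dr_i$ of $p$. To *break the block at $(i,\pi)$*, take the component $Q$ of $i$ among the clients and the sites of scale at most $s(i)$ in the block. Remove from $Q$ the sites of scale $s(i)$, and detach each resulting piece to $\pi$. The removed sites become singletons. Split the rest of the block into components, which keep the old parent.

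Breaking preserves (P1)–(P3). First, $Q\subseteq Q(i)$ lies within $4Dr_i$ of $p$. Second, every site $i'$ that acquires an export to $\pi$ has $s(i')\ge s(i)$, and $Q(i')\supseteq Q(i)$ by (2). Third, an old parent has a level $s>s(i)$, and its distance from $p$ is at most $4D2^s+4Dr_i\le8D2^s$.

**Algorithm 1** Rounding a lottery

1. Carry out the stage of Section 4.1.
2. Repeatedly apply the first of these rules that applies.
   - *Pivot.* Suppose $\Phi$ exceeds the number of active ports. Find a non-zero change of the probabilities that sums to zero in each block and preserves the balance at each active port. Choose its sign so that the expected price does not increase, and follow it until some plan disappears.
   - *Raise.* Suppose an active port $\pi=(p,s)$ is the parent of no unsettled block and receives no export from an unsettled singleton. Among the sites of unsettled blocks that export to $\pi$, let $i$ have least scale. If $s(i)=s$, put $\pi'=\pi$. Otherwise create $\pi'=(p,s(i))$, redirect these exports to $\pi'$, and make their expectation a transfer $\pi'\to\pi$. Break at $(i,\pi')$.
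   - *Lower.* Suppose there is an unsettled compound block. Take one whose parent has the highest level, and a site $i$ of largest scale in it. Create $\pi'=(i,s(i))$ and break at $(i,\pi')$.
3. Open every unsettled singleton, and let it send its expected flows.
4. Return the open sites, with an assignment of least price among those of stretch $36D$.

**Theorem 5.** *Algorithm 1 runs in polynomial time. It returns a solution of stretch $36D$ whose price exceeds the expected price of the lottery by at most $4m+192N(\log_2D)/D$.*

**Proof.** A pivot exists by counting dimensions, and it does not affect inactive ports. A raise preserves (P1)–(P3), since $\pi'$ has the same location as $\pi$ and the redirected sites have scale at least $s(i)$. If it creates a port, then $\pi$ becomes inactive.

Suppose that neither of these two rules applies. For an active port $\pi$, let $u(\pi)$ count the unsettled blocks with parent $\pi$ and the unsettled singletons that export to $\pi$. Let $u_0$ count the unsettled compound blocks with no parent. By (1),

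$$\Phi\ \ge\ u_0+\sum_{\pi\text{ active}}u(\pi).$$

As no raise applies, every $u(\pi)$ is at least 1. As no pivot applies, it follows that $u_0=0$ and that every $u(\pi)$ equals 1. In particular, the third rule is well defined.

Let $\pi$ be the parent of the block chosen by that rule. Since $u(\pi)=1$, it is the parent of no other unsettled block, and no unsettled singleton exports to it. No unsettled compound block exports to it either, because by (P1) and (P2) such a block would have a parent of higher level. So lowering makes $\pi$ inactive. Thus no rule increases the number of active ports, or the expected price.

Each raise or lowering creates a singleton, so there are at most $|F|$ of them. Only polynomially many plans are ever created, and each pivot removes one. The flows in the plans of unsettled blocks are always sums of input flows. Hence each step multiplies the common denominator of the probabilities by an integer of length polynomial in the input, and the running time is polynomial.

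When no rule applies, all unsettled blocks are singletons. Their number is at most $\Phi$, which is at most the number of active ports. By Lemma 4, this is at most $2m+96N(\log_2D)/D$. Opening them costs at most 2 each.

We now have a single flow from the open sites to the clients, conserved at every port. Decompose it into paths. By (P2) and (P3), the levels along a path from $i$ are at most $s(i)$, and each occurs at most twice. The path therefore has length at most

$$4Dr_i+2\sum_{s\le s(i)}8D2^s=36Dr_i.$$

This gives a fractional assignment of stretch $36D$ with the same loads. The functions $\varphi_i$ are convex and piecewise linear with integer breakpoints, so a minimum cost flow gives an integral assignment of no larger price. □

## 5. Constructing a lottery

We may assume that $K=1/\varepsilon$ is an integer and $K\ge8$. Put

$$M=3K^2,\qquad \delta=\varepsilon^5/900,\qquad \lambda=16K/\delta=O(\varepsilon^{-6}).$$

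Every balanced solution with at most $k$ centers, cost at most $b$ and value at most $R$ gives an integer point of the following system, which has a variable $x_{ij}$ for each pair:

$$\sum_ix_{ij}=1,\quad 0\le x_{ij}\le y_i\le1,\quad L_iy_i\le\sum_jx_{ij}\le U_iy_i,\quad y(F)\le k,\quad \sum_ic_iy_i\le b.\tag{3}$$

Fix a fractional solution $(x,y)$. We either construct a lottery or find an inequality that separates $(x,y)$ from the integer points. We call $y(A)$ the *mass* of $A$.

### 5.1. Levels and regions

Initially all clients are *live*. We go through the integers $s$ from the smallest scale to the largest. In step $s$, a live client $j$ is *dense* if the sites of scale at most $s$ whose balls contain a live client within $\lambda2^s$ of $j$ have mass at least $K$.

Create ports of level $s$ at a maximal set of dense clients with pairwise distances above $(2\lambda+2)2^s$. Choose $t\in[\lambda+2,2\lambda+2]$. Every live client within $t2^s$ of a dense client receives *level* $s$ and ceases to be live. Clients that survive all steps receive level $\infty$.

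A site with $s(i)<s$ is *cut* in step $s$ if some, but not all, of the live clients in $B_i$ receive level $s$. For uniformly random $t$, this has probability at most $2r_i/(\lambda2^s)$. We choose the $t$ that minimizes the mass cut. If $n_i$ is the number of times $i$ is cut, summing over $s$ gives

$$\sum_i n_iy_i\le2k/\lambda.\tag{4}$$

The sites that make the location of a port dense have no live clients after that step. Within a step, no site counts for two ports. Hence the number $m_1$ of ports is at most $k/K=\varepsilon k$.

A pair $(i,j)$ is *private* if $s(i)$ is less than the level of $j$, and *pooled* otherwise. The private pairs of $i$ involve at most $n_i+1$ levels.

Let $X$ be a set of clients of one level. A site *touches* $X$ if it has a private pair with a client of $X$. We write $A_X$ for the set of these sites. A site $i\in A_X$ is *inner* if all clients of that level in $B_i$ belong to $X$. Otherwise it is a *boundary* site.

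We partition each level into *regions*, starting from single clients. While some region $X$ has boundary mass at least $\delta$, merge $X$ with all regions of its level touched by its boundary sites.

**Lemma 6.** *Every final region $X$ has $y(A_X)\le K+1$. If its level $s$ is finite, then some port of level $s$ is within $5\lambda2^s$ of all its clients.*

**Proof.** Let $s'=s-1$, or let $s'$ be the largest scale if $s=\infty$. All sites touching this level have scale at most $s'$. Write $\mu(X)$ for the inner mass of $X$. We show by induction that every region formed satisfies

$$\operatorname{diam}X\le4\cdot2^{s'}\mu(X)/\delta\qquad\text{and}\qquad\mu(X)<K.$$

After a merge, the diameter is at most $4\cdot2^{s'}$ plus the diameters of at most three different old regions. The inner mass is at least $\delta$ plus the inner masses of all the old regions. This gives the first inequality, and shows that the new diameter is at most $(12K/\delta+4)2^{s'}\le\lambda2^{s'}$.

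If a region of at most this diameter had inner mass at least $K$, then its clients would have been dense in step $s'$. But they survived that step. This gives the second inequality, also for the initial regions. Adding the boundary mass gives $y(A_X)\le K+1$.

Finally, each client of finite level $s$ is within $(4\lambda+4)2^s$ of a port of level $s$, and $\operatorname{diam}X\le\lambda2^{s-1}$. □

Fix such a port for each region of finite level, and call it $\pi(j)$ for each client $j$ of the region. A pair $(i,j)$ *belongs to* $\pi(j)$.

From now on we describe a plan by flows on pairs, where the private flow into each client is at most 1. Flow on a private pair is direct. Flow on a pooled pair $(i,j)$ is an export to $\pi(j)$. Each client $j$ imports from $\pi(j)$ whatever its private pairs do not supply, so clients of level $\infty$ must be supplied in full. These flows have reach $6\lambda$. Since $\sum_ix_{ij}=1$, the balance at $\pi$ holds exactly when

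$$\text{the expected flow on the pairs belonging to }\pi\text{ equals the sum of }x\text{ over these pairs.}\tag{5}$$

A region $X$ is *heavy* if $y(A_X)\ge\varepsilon$, and *light* otherwise. Regions of level $\infty$ are heavy, because all pairs of their clients are private. A site is inner for at most $n_i+1$ regions. By (4), the number $h$ of heavy regions is therefore at most $(k+2k/\lambda)/(\varepsilon-\delta)\le2Kk$.

A site is *shared* if it touches at least two regions. A shared site of $A_X$ is a boundary site or has $n_i\ge1$. So the shared masses of the heavy regions sum to at most $\delta h+4k/\lambda\le3\delta Kk$.

A heavy region $X$ is *crowded* if its shared mass is at least $1/4$. The *guests* of $X$ are all of $A_X$ if $X$ is crowded, and the shared sites of $A_X$ otherwise. The other sites of $A_X$ are *owned* by $X$. Let $\Gamma_X$ be the mass of the guests of $X$. By Lemma 6, it is at most $4(K+1)\le5K$ times the shared mass. Hence

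$$\Gamma:=\sum_{X\text{ heavy}}\Gamma_X\le15\delta K^2k=\frac{\varepsilon k}{20M}.\tag{6}$$

### 5.2. A distribution for one heavy region

For a heavy region $X$, let $E_X$ consist of the private pairs of its clients and the pooled pairs of its owned sites. The sets $E_X$ are disjoint, and $E_X$ contains every pair of a site owned by $X$.

A *configuration* of $X$ is a set $O\subseteq A_X$ together with a flow $\chi\in\{0,1\}^{E_X}$ in which every client receives at most 1. The flow $\chi(i)$ sent by $i$ must be at most $U_i$ if $i\in O$, and zero otherwise.

**Lemma 7.** *In time $n^{O(M)}$ we can find either an inequality that holds for all integer points of (3) and fails at $(x,y)$, or a distribution over polynomially many configurations with $|O|\le M$ such that*

$$\mathbf E\chi=x|_{E_X},\qquad \Pr[i\in O]\le(1+\varepsilon)y_i\ \ (i\in A_X),\qquad \mathbf E\min(1,\chi(i)/L_i)\ge y_i\ \ (i\text{ owned}).$$

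*The length of the inequality is polynomial in the input length and $\log K$.*

**Proof.** For arbitrary multipliers $u$ on $E_X$, and $\beta\ge0$ on the owned sites, put

$$f(O)=\max_\chi\Big(u\cdot\chi+\sum_{i\text{ owned}}\beta_i\min(1,\chi(i)/L_i)\Big),$$

where $(O,\chi)$ ranges over configurations. This is a maximum weight matching problem. Each $i\in O$ provides $U_i$ slots, and if $i$ is owned, $L_i$ of them carry a bonus $\beta_i/L_i$. The weight of a maximum matching is a monotone submodular function of the set of available slots [19]. Hence $f$ is monotone and submodular.

For any $a\ge0$ on $A_X$, we can compute $v=\max_{|O|\le M}(f(O)-a(O))$ by enumeration. By the equivalence of optimization and separation [12], we find either the required distribution or multipliers, of length bounded independently of $(x,y)$, with

$$u\cdot x+\beta\cdot y-(1+\varepsilon)\,a\cdot y>v.\tag{7}$$

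An integer solution may open more than $M$ sites of $A_X$, so (7) does not yet give a valid cut. Put $g(O)=f(O)-(1+\varepsilon)a(O)$, $K_1=K+1$, and

$$\theta=\min_{|O|<K_1}\frac{v-g(O)}{K_1-|O|}\ \ge0.$$

We claim that

$$g(O)\le v+\theta(|O|-K_1)\qquad\text{for every }O\subseteq A_X.\tag{8}$$

For $|O|\le M$, this follows from the definitions of $\theta$ and $v$. Suppose it fails for some $O$ with $|O|>M\ge2K_1^2$. Consider any $O'$ with $|O'|\le M$ and $g(O')\ge v-\theta K_1$. Then $\varepsilon a(O')\le v-g(O')\le\theta K_1$, and so $f(O')\le v+a(O')\le v+\theta KK_1$. By monotonicity and submodularity,

$$\sum_{i\in O\setminus O'}\big(g(O'+i)-g(O')\big)\ \ge\ g(O)-f(O')\ >\ \theta(|O|-K_1^2)\ \ge\ \theta|O|/2.$$

Thus adding some site raises $g(O')$ by more than $\theta/2$. The set attaining the minimum in $\theta$ has $g\ge v-\theta K_1$. Starting there, apply this step $2K_1$ times. We reach a set of fewer than $3K_1\le M$ sites with $g>v$, a contradiction. This proves (8).

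If $(x^*,y^*)$ is an integer point of (3) and $O$ is its set of open sites in $A_X$, then $u\cdot x^*+\beta\cdot y^*\le f(O)$. By (8),

$$u\cdot x^*+\beta\cdot y^*-(1+\varepsilon)\,a\cdot y^*\le v+\theta\big(y^*(A_X)-K_1\big).$$

By (7) and Lemma 6, this inequality fails at $(x,y)$. □

We now assume that Lemma 7 gives a distribution for every heavy region. The expected price of an owned site is then at most

$$(c_i+1)(1+\varepsilon)y_i-y_i\le(c_i+2\varepsilon)y_i.\tag{9}$$

A client of level $\infty$ receives 1 in expectation, and hence in every configuration of positive probability. Only these configurations are used below.

### 5.3. Combining the heavy regions

Call a pair *outer* if it lies in no $E_X$. We choose new probabilities for the configurations. They minimize the expected price of the owned sites, subject to the following rows.

1. The probabilities in each heavy region sum to 1.
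2. The expected number of guests opened in $X$ is at most $2\Gamma_X$.
3. For each port, the total expected flow on the non-outer pairs belonging to it equals the sum of $x$ over these pairs.
4. For each guest $i$, its expected flow in all heavy regions, plus the sum of $x$ over its outer pairs, is at most $U_i$.

The old probabilities are feasible. Take an optimal vertex. Let the *usage* of a guest be the sum, over heavy regions, of the probability that it is opened there. The usages sum to at most $2\Gamma$. If row 4 is tight for $i$, then the usage of $i$ plus $y_i$ is at least 1. So at most $3\Gamma$ such rows are tight.

At a vertex, the columns of the positive variables are linearly independent on the tight rows. Thus at most $2h+m_1+3\Gamma$ configurations remain.

There are at most $4\Gamma$ crowded regions. A crowded region owns no site, so its columns meet only its own two rows, at most one port row, and rows of type 4. Hence at most $3\cdot4\Gamma+3\Gamma=15\Gamma$ configurations of crowded regions remain.

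Let $F_0$ consist of the guests with $y_i\ge1/2$, the guests with usage at least $1/(2M)$, and the sites opened in the remaining configurations of crowded regions. All of them are guests, and by (6),

$$|F_0|\le2\Gamma+4M\Gamma+15M\Gamma\le\varepsilon k.$$

Every $i\in F_0$ is open in all plans, and sends $x_{ij}$ on each of its outer pairs. It also receives its own port $(i,s(i))$. Whatever flow a configuration takes from $i$ is imported from this port instead, and $i$ always exports the expected total to it. This port is balanced, and row 4 guarantees the capacity of $i$. In (5), we continue to count these flows on their pairs.

Next, we draw one configuration in each heavy region so that no site outside $F_0$ is opened twice. We use a uniform $\omega\in[0,1)$, and allot to each configuration a set of values of $\omega$ whose measure is its probability.

Call a configuration *marked* if it opens a guest outside $F_0$. Crowded regions have no marked configurations. In any other region, they have total probability at most $2\Gamma_X<1/2$. We allot sets to the marked configurations one at a time. One with probability $p$ must avoid:

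- the earlier sets of its own region, which have measure at most $1/2-p$;
- the earlier sets of configurations sharing with it a guest outside $F_0$, which have measure at most $M\cdot1/(2M)=1/2$.

So there is room, and we take the leftmost available set of measure $p$. The unmarked configurations then fill the rest of $[0,1)$ in each region. Each allotment adds at most one breakpoint, so there are polynomially many outcomes.

### 5.4. The remaining sites

It remains to supply the outer pairs of sites outside $F_0$. We ignore sites with $y_i=0$. Put $\bar x_{ij}=x_{ij}/y_i\le1$ and $\bar\ell_i=\sum_j\bar x_{ij}\in[L_i,U_i]$.

A site that touches no region is opened when $\omega<y_i$, and then sends $\bar x_{ij}$ on each of its pairs. Its expected flows are those of $x$, its expected price is $c_iy_i$, and it sends no direct flow.

Call a site *loose* if it touches a region, is not owned, and is not in $F_0$. Such a site is a guest or touches a light region, so $y_i<1/2$. Order the loose sites arbitrarily. For a client $j$ of a light region, let $t_j$ be the private flow it receives from $F_0$.

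Given a set $I$ of loose sites, each $i\in I$ sends $\bar x_{ij}$ on its pooled pairs. On a private pair into a light region, it sends

$$\bar x_{ij}\,(1-t_j)\prod_{\substack{i'\in I,\ i'<i\\ (i',j)\text{ private}}}(1-\bar x_{i'j}).\tag{10}$$

These flows respect the capacities. By telescoping, the private flow into $j$ is at most 1. If $\ell_i(I)\le\bar\ell_i$ is the total sent by $i$, then the price of $i$ is at most $c_i+1-\ell_i(I)/\bar\ell_i$.

Suppose that each loose site joins $I$ independently with probability $z_i$. Let $g_0(z)$ be the expected sum of these price bounds over $I$. Let $g_\pi(z)$ be the expected flow from $I$ on the pairs belonging to $\pi$. Its target $\tau_\pi$ is the sum of $x$ over the outer pairs of loose sites that belong to $\pi$.

Start with $z_i=(1+4\varepsilon)y_i$. The sum of $x$ over the private pairs of a client in a light region is less than $\varepsilon$. So the factor multiplying $\bar x_{ij}$ in (10) has expectation at least $1-(1+4\varepsilon)\varepsilon\ge1-2\varepsilon$. A loose site that is not a guest has only outer pairs, and the guests have mass at most $\Gamma$. Therefore

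$$(1+\varepsilon)\tau_\pi\le g_\pi(z)\le(1+4\varepsilon)\tau_\pi,\qquad g_0(z)\le\sum_{i\text{ loose}}c_iy_i+O(\varepsilon k).\tag{11}$$

We now modify $z$ so that its support has few anchors. Scan the sites with $0<z_i<1$ by increasing radius, and greedily select a family $J$ with pairwise disjoint balls $B_i$. Every monomial of $g_0$ or $g_\pi$ involves only sites with a common client. Hence these functions are jointly affine in the coordinates of $J$.

If $|J|>m_1+1$, we can therefore move these coordinates so that all $g_\pi$ and $\sum_iz_i$ are preserved and $g_0$ does not increase. Move until a coordinate becomes 0 or 1, and repeat with a new $J$. There are at most $n$ such steps.

After each step we round $z$ to polynomially many bits. We use enough bits that the total error is at most $\varepsilon\tau_\pi/2$ in each $g_\pi$, and at most $\varepsilon$ in $g_0$ and in $\sum_iz_i$. (If $\tau_\pi=0$, then $g_\pi$ vanishes identically.)

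At the end, $|J|\le m_1+1$. By the greedy order, every site $i$ with fractional $z_i$ is within $2r_i$ of a member of $J$. At most $2k$ sites have $z_i=1$. These sites and $J$ will serve as anchors.

We replace the product distribution of $I$ by one with polynomially many outcomes, the same marginals, and the same expected flow on each pair. To do so, add the sites in order, each independently of the earlier ones. After each addition, apply Carathéodory's theorem to preserve the marginals and expected flows so far, together with the expectation of the current product in (10) for each client.

Draw $I$ independently of $\omega$. If a site of $I$ is also opened by a configuration, cancel the flow that it sends as a member of $I$, leaving the other flows unchanged. Given $I$, this happens to each site with probability less than $1/(2M)$. Since $(1+\varepsilon/2)(1-1/(2M))\ge1$, the expected flow from $I$ belonging to $\pi$ now lies in $[\tau_\pi,(1+5\varepsilon)\tau_\pi]$.

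Finally, scale these flows down by a common factor for each $\pi$, so that the expectation is exactly $\tau_\pi$. This raises the price of each open site by at most $5\varepsilon$.

### 5.5. The complete algorithm

**Algorithm 2** Capacitated k-center with weights, costs and minimum coverage

1. Delete the sites that fail the coverage requirement, and compute the radii $r_i$.
2. Run the ellipsoid method on (3). At each point $(x,y)$ satisfying (3), construct the regions and apply Lemma 7 to each heavy region.
3. If an inequality is found, use it as a cut and continue. If the method establishes emptiness, report that no balanced solution meets the bounds.
4. As soon as every heavy region has a distribution, construct the lottery of Sections 5.3 and 5.4, and return the output of Algorithm 1.

**Proof of Theorem 1.** All cuts are valid for the integer points of (3) and have polynomial length. So after polynomially many iterations the ellipsoid method [12] either makes a correct report or reaches step 4.

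In step 4, condition (5) holds on the non-outer pairs by row 3. It holds on the outer pairs of $F_0$ and of the sites touching no region, because their expected flows are those of $x$. It holds on the outer pairs of loose sites by the final scaling. Every capacity is respected in every plan. We therefore have a lottery of polynomial size, whose reach $D$ may be taken to be the least power of two that is at least $6\lambda$.

The lottery has $m=m_1+|F_0|\le2\varepsilon k$ ports. It is anchored by $F_0$, the sites of the remaining configurations, and the anchors of Section 5.4. Their number is

$$N\le|F_0|+M(2h+m_1+3\Gamma)+2k+m_1+1=O(K^3k).$$

Next, consider its expected price. The owned sites contribute at most the sum of the bounds (9). The guests opened by configurations contribute at most $4\Gamma$, and $F_0$ contributes at most $2\varepsilon k$. A site touching no region contributes $c_iy_i$. The set $I$ contributes at most the bound in (11), plus $O(\varepsilon k)$ for rounding and scaling. The total is at most $b+O(\varepsilon k)$.

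Since $D=\Theta(K^6)$, we have $4m+192N(\log_2D)/D=O(\varepsilon k)$. By Theorem 5, the output has price at most $b+O(\varepsilon k)$ and value at most $72DR=O(\varepsilon^{-6})R$. The running time is $n^{O(M)}$. Dividing $\varepsilon$ by a suitable absolute constant completes the proof. □

## 6. Conclusion

Center weights and hard capacities together rule out a constant factor with $k$ centers. We have shown that any fixed positive fraction of additional centers restores one, in every metric and for all capacities. For the supplier problem, and unless $\mathcal P=\mathcal{NP}$, the best factor is polynomial in $1/\varepsilon$, with an exponent between 1 and 6. The exact exponent remains open. It is also open whether the running time can be made polynomial in $1/\varepsilon$.

## Appendix A. Proof of Theorem 3

**Proof.** We use the following result of Petrank on bounded three-dimensional matching [18]. There is a constant $a_0>0$ for which this problem is $\mathcal{NP}$-hard.

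INSTANCE: A set $E$ and a family $\mathcal T$ of triples from $E$, where each element lies in at least one triple and in at most a constant number of them.

QUESTION: Does $\mathcal T$ contain a partition of $E$, or does every family of disjoint triples have at most $(1-a_0)|E|/3$ members?

Let $\rho_t=(1+1/(2\alpha))^t$, and let $h=O(\alpha\log\alpha)$ be the least integer with $\rho_h\ge\alpha$. Create a point for each element and a *hub* for each triple. Whenever $e\in T$, join $e$ to the hub of $T$ by a path with points at distances $\rho_0,\dots,\rho_h$ from $e$, the last being the hub. Use shortest path distances, placing different components far apart. The *gadget* of $T$ consists of the $3h+1$ points on its three paths other than the element points.

Put a site of capacity 3 at every point. At an element point, put two clients and give the site weight 1. At a gadget point with distance $\rho_t$, put three clients and give the site weight $2\alpha/\rho_t$. Every site has at least three clients within weighted distance 1. Let $k_0=|E|+(3h+1)|\mathcal T|$ be the number of sites, and put $k=k_0-|E|/3$.

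Suppose that $\mathcal T$ contains a partition of $E$. Close the hubs of its triples, and open all other sites. On each path to a closed hub, every open site, including the element site, serves two clients at its own point and one at the next point. All other sites serve their own three clients. Since $\rho_{t+1}-\rho_t=\rho_t/(2\alpha)$, this solution has value 1. It has $k$ centers, each with load 3.

Conversely, consider a solution of value at most $\alpha$. A gadget site at distance $\rho_t$ reaches no farther than $\rho_t/2$, so it serves only its own gadget. The site of an element $e$ reaches no farther than $\alpha\le\rho_h$, so it serves only its own clients and the gadgets of triples containing $e$. Hence every element site is open and serves at most one gadget client.

A gadget has $9h+3$ clients. It needs all its $3h+1$ sites unless all three of its elements serve it, in which case it still needs $3h$. The triples of the latter kind are disjoint. In the negative case, the solution therefore has at least $k+a_0|E|/3$ centers. Since $k=O(h|E|)$, part (a) follows.

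If all loads must equal 3, then every element site serves exactly one gadget client. The number of such clients in each gadget is divisible by 3, so it is 0 or 3. The triples for which it is 3 partition $E$. This proves (b). □
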